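# Partially Observable Markov Processes with Forgetting and Price Sensitivity: Superlinear Policy Iteration and a Dimension-Free Accuracy Exponent for Almost All Prices

Claude

*Autonomous unpublished manuscript*

This paper treats discounted partially observable Markov processes in which each alternative carries a price. We make two assumptions. The filter must forget its initial condition, as it does when all transition probabilities are positive. The comparison between two alternatives must also respond strictly to a price. The second assumption holds for constant prices if the discount factor is below 1/2, for constant prices and any discount factor in replacement problems, and for any discount factor if prices follow a sufficiently long seasonal cycle.

Under these assumptions we prove that, for almost all prices, near ties between alternatives have vanishing frequency along every path of the process. It follows that policy iteration, with sufficiently accurate evaluation, has error at most $k^{-ck}$ after $k$ iterations for large $k$. With two states and exact evaluation it needs $O(\log\log(1/\varepsilon))$ iterations. The optimal cost of an $N$-state process can be estimated to root-mean-square error $\varepsilon$ in $N^2\varepsilon^{-2-o(1)}$ operations, and $\varepsilon$-optimal control from a given initial state takes $\varepsilon^{-1/2-o(1)}$ operations per period on discounted average. These exponents depend on neither the number of states nor the discount factor. The bounds are asymptotic, and the general case of constant prices with discount factor at least 1/2 is left open.

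---

THIS PAPER asks how hard it is to control a typical partially observable Markov process over the infinite horizon. Sondik [20] traced the difficulty to the information vectors at which the control changes. When the process stops visiting these points, the policy is finitely transient and its cost solves a finite linear system. Finite transience can fail on a large set of problems, as the example of Section 6 shows, and exact solution is undecidable in general [15]. We show that the visits, although they need not stop, are typically rare, and that this is enough to change the rate at which the problem can be solved.

The general approximation methods have an exponent of $1/\varepsilon$ that grows with the problem. For grids it grows with the number of states [13]. For Sondik's approximations it grows with the effective horizon, and for finite windows with the memory of the filter [10]. The sampling method of Kearns, Mansour and Ng [11] is independent of the state space but superpolynomial in $1/\varepsilon$. Beck et al. [2] obtain a polynomial bound whose degree may grow without limit as the discount factor approaches one; see also [4, 23]. An exponent of two, or nearly two, is known for a fixed number of nested decisions [21] and under hypotheses on the gaps between alternatives [8].

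The rate of policy iteration is similarly unsettled. Hansen [9] observed rapid convergence of his version of Sondik's algorithm, but the contraction argument gives only a geometric rate. Puterman and Brumelle [18] identified policy iteration with Newton's method. Their faster rates require the transition operator of the improved policy to vary continuously in norm, which generally fails when a boundary between two alternatives moves. Santos and Rust [19] obtain superlinear rates for discretized models with continuous choices.

Our results assume forgetting and price sensitivity, and hold for almost all prices. We make no hypothesis on the size of the gaps. In smoothed analyses of finite decision problems, such as [12], each transition receives its own random payoff. Here finitely many prices must serve a continuum of states, so the ties at different states are strongly dependent. We handle this dependence by a coding argument, modeled on the entropy decrement of Tao [22]. The conclusion is related in spirit to the generic periodicity of piecewise contractions of an interval [16], but our process branches at every output and can return to the boundary at arbitrarily late times.

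Section 1 gives the model and the assumptions, and Section 2 bounds the frequency of near ties. Section 3 applies the bound to policy iteration. Sections 4 and 5 develop algorithms for the optimal cost and for control, and Section 6 gives an example.

## 1. THE MODEL AND NOTATION

We follow the notation of [20]. There are $N$ core states, $A\ge2$ alternatives and $M$ outputs. Alternative $a$ has transition matrix $P^a$, output matrix $R^a$ and cost vector $q^a\in[0,K]^N$. The discount factor satisfies $0<\beta<1$. With $R^a_\theta=\operatorname{diag}[r^a_{i\theta}]$, the probability of output $\theta$ and the updated information vector are

$$\{\theta|\pi,a\}=\pi P^aR^a_\theta\mathbf 1,\qquad T(\pi|\theta,a)=\pi P^aR^a_\theta/\{\theta|\pi,a\}.$$

The controller also observes a *market*, an independent and uncontrolled Markov chain on $\{1,\dots,L\}$. Using $a$ in market state $\ell$ incurs an additional price $u^a_\ell\in[0,1]$. For $L=1$ this is the model of [20], with cost vectors $q^a+u^a\mathbf 1$. Since $K$ is arbitrary, the prices may be very small relative to the other costs. Probabilities concerning $u$, and the phrase "almost every," refer to the uniform distribution on $[0,1]^{LA}$. The controller knows $u$.

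A *state* is a pair $x=(\pi,\ell)$, and the immediate cost is $q(x,a)=\pi q^a+u^a_\ell$. Put

$$H=1/(1-\beta),\qquad V=(K+1)H,\qquad S=AML.$$

Every total expected cost lies in $[0,V]$. Vectors carry the $\ell^1$ norm and functions the supremum norm. Logarithms are natural unless marked otherwise.

### Definitions

A *letter* is a triple $(a,\theta,\ell')$ recording an alternative, the output and the next market state. There are $S$ letters. A *path* is a sequence of states $x_0,x_1,\dots$ produced from any initial state by any alternatives, and by outputs and market moves of positive probability. If a path $x_0,\dots,x_m$ has the word of letters $w$, we call $x_m$ an *end state* of $w$. We write $T_w$ for the corresponding composition of Bayes maps. None of these objects depends on $u$.

Let $\mathcal P_af(x)$ be the expectation of $f$ at the next state under $a$, and let

$$Uf(x)=\min_a[q(x,a)+\beta\mathcal P_af(x)].$$

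The optimal cost $C^*$ is the bounded fixed point of $U$. Define

$$Q(x,a)=q(x,a)+\beta\mathcal P_aC^*(x),\qquad d(x,a)=Q(x,a)-C^*(x).$$

The *gap* $g(x)$ is the second smallest of the numbers $d(x,a)$, counted with multiplicity. Every discontinuity of an optimal stationary policy has gap zero. By telescoping, the expected cost of any policy exceeds $C^*(x_0)$ by

$$\sum_{t\ge0}\beta^t\,\mathbf E\,d(x_t,a_t).\tag{1}$$

### Assumptions

**(F) Forgetting.** A sequence of alternatives and outputs that is possible from one information vector is possible from all. There are $\Lambda\ge1$ and $0<\lambda<1$ such that every possible word $w$ satisfies

$$\|T_w\pi-T_w\pi'\|\le\Lambda\lambda^{|w|}\|\pi-\pi'\|.$$

**(S) Price sensitivity.** There is $s>0$ with the following property. For each $\ell$, any two distinct alternatives can be labeled $a,b$ so that raising $u^a_\ell$ by $h>0$, within the price cube, raises $Q(x,a)-Q(x,b)$ by at least $sh$ at every $x=(\pi,\ell)$.

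A constant is *structural* if it depends only on $A,M,L,K,\beta,\Lambda,\lambda$ and $s$. In particular it does not depend on $N$.

The next two lemmas give sufficient conditions. The first is standard in filtering [3]. The second uses arguments familiar from the indexability of restless bandits [1].

**LEMMA 1.** *If every $P^a$ has positive entries, then (F) holds.*

*Proof.* Choose $0<\rho<1$ with $p^a_{ij}\ge\rho p^a_{i'j}$ for all indices. Fix a sequence of alternatives and outputs. Let $b_t(i)$ be the probability of the outputs after time $t$, given core state $i$ at time $t$. Then $b_t(i)\ge\rho b_t(i')$, which proves the first part of (F).

Given the outputs, the core process is Markov with transition probabilities $p^a_{ij}r^a_{j\theta}b_{t+1}(j)/b_t(i)$. Each row of this matrix is at least $\rho^2$ times any other row, so each step contracts distances by $1-\rho^2$. The conditional initial distribution $\pi_ib_0(i)/\pi b_0$ is a $(2/\rho)$-Lipschitz function of $\pi$. We may therefore take $\Lambda=2/\rho$ and $\lambda=1-\rho^2$. ∎

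We call $a$ a *restart* if the rows of $P^a$ are identical, as when a machine is replaced.

**LEMMA 2.** *Assumption (S) holds in each of the following cases.*

*(i) The market satisfies*

$$\zeta=\max_\ell\sum_{t\ge1}\beta^t\,\mathbf P(\ell_t=\ell\mid\ell_0=\ell)<1.$$

*(ii) $L=1$, and all alternatives other than restarts have the same matrices $P$ and $R$.*

Case (i) places no restriction on the core process. It covers constant prices when $\beta<1/2$, a seasonal cycle of length $L$ when $\beta^L<1/2$, and independent, equally likely market states when $L>\beta/(1-\beta)$.

*Proof.* (i) Raising $u^a_\ell$ by $h$ raises the cost of every policy that starts with $a$ by at least $h$. It raises the cost of every policy that starts with $b\ne a$ by at most $\zeta h$. Take $s=1-\zeta$.

(ii) If $a$ and $b$ have the same dynamics, then $Q(x,a)-Q(x,b)=q(x,a)-q(x,b)$, which has slope one in $u^a$. Otherwise label the pair so that $a$ is a restart. Raise $u^a$ by $h$, and denote the resulting nonnegative changes by $\Delta$. The distribution of the state after $a$ does not depend on $x$, so $\Delta Q(x,a)$ is a constant $z\ge h$. For $b\ne a$ we have $\Delta Q(x,b)\le\beta\|\Delta C^*\|$. Hence $\|\Delta C^*\|\le\max(z,\beta\|\Delta C^*\|)$, which gives $\|\Delta C^*\|\le z$. The difference rises by at least $(1-\beta)z$, so we may take $s=1-\beta$. ∎

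From here on we assume (F) and (S).

**LEMMA 3.** *(i) For a fixed market state, changing $(\pi,u)$ to $(\pi',u')$ changes each difference $Q(x,a)-Q(x,b)$, each $d(x,a)$, and $g(x)$ by at most $V\|\pi-\pi'\|+2H\|u-u'\|_\infty$.*

*(ii) If $u$ is uniform on a subcube of side $\sigma$, then for every fixed $x$,*

$$\mathbf P(g(x)\le r)\le A^2r/(s\sigma).$$

*Proof.* Each rule for choosing alternatives from the observed letters has cost $\pi\alpha$ for some $\alpha\in[0,V]^N$. This cost changes by at most $(V/2)\|\pi-\pi'\|+H\|u-u'\|_\infty$. The same bound then holds for each $Q(x,a)$ and for their order statistics. This proves (i).

If $g(x)\le r$, then $|Q(x,a)-Q(x,b)|\le r$ for some pair. With the other prices fixed, (S) confines $u^a_\ell$ to an interval of length $2r/s$. Summing over pairs proves (ii). ∎

## 2. THE FREQUENCY OF NEAR TIES

**DEFINITION.** *A problem is "almost transient" if for every $\gamma>0$ there are $r>0$ and $b<\infty$ such that, on every path and for every $n$, at most $b+\gamma n$ of the times $t<n$ have $g(x_t)\le r$.*

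Finite transience forbids late visits to the boundary along the paths of one policy. Almost transience permits visits of vanishing frequency, but it applies to all paths. We need all paths because the algorithms also follow suboptimal policies.

A word of length $m$ ends near a tie with probability $O(\lambda^m)$. There are up to $S^m$ words, so a union bound fails when $S\lambda\ge1$. Instead we use the near ties to compress the record of a path. Frequent near ties would save a fixed amount per letter at every block length $2^j$, while the total saving is limited by the original $\log S$ per letter.

### The Code

Let $m_j=2^j$ for $j\ge0$. Partition the price cube into dyadic cubes whose side lies in $(\lambda^{m_j}/2,\lambda^{m_j}]$. We call these the *cubes of level $j$*. The partitions are nested.

For $j\ge1$, let $B_j$ be the set of words $w$ of length $m_j$ with the following property: some end state of $w$ has gap at most $\lambda^{m_j}$ under some price vector in the level-$j$ cube containing $u$.

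We define probability distributions $\phi_j$ on words of length $m_j$. Let $\phi_0$ be uniform. For $j\ge1$, split a word into halves $w',w''$ and set

$$\nu_j(w'w'')=\phi_{j-1}(w')\phi_{j-1}(w''),\qquad \phi_j=\tfrac12\nu_j+\tfrac12\nu_j(\,\cdot\,|B_j).\tag{2}$$

If $B_j$ is empty, set $\phi_j=\nu_j$. All these distributions have full support. Both $B_j$ and $\phi_j$ depend on $u$ only through its cube of level $j$, so $\nu_j$ depends only on its cube of level $j-1$.

**LEMMA 4.** *Let $j_0$ be the supremum of the indices $j\ge1$ with $\nu_j(B_j)>\lambda^{m_j/4}$, or zero if there is none. There is a structural constant $K_2$ such that, for $i\ge1$,*

$$\mathbf P(j_0\ge i)\le K_2\sum_{j\ge i}\lambda^{2^j/4}.\tag{3}$$

*In particular $j_0<\infty$ for almost every $u$.*

*Proof.* For each word $w$ that has an end state, fix one such state $z_w$, independently of $u$. By (F), every end state of $w$ has the same market state as $z_w$ and lies within $2\Lambda\lambda^{|w|}$ of it. If $w\in B_j$, Lemma 3(i) therefore gives

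$$g(z_w)\le K_1\lambda^{m_j},\qquad K_1=1+2V\Lambda+2H.$$

Condition on the cube of level $j-1$. This fixes $\nu_j$, and the side of the cube exceeds $\lambda^{m_j/2}/2$. By Lemma 3(ii), each word belongs to $B_j$ with conditional probability at most $K_2\lambda^{m_j/2}$, where $K_2=2A^2K_1/s$. Thus $\mathbf E\,\nu_j(B_j)\le K_2\lambda^{m_j/2}$. Markov's inequality and summation over $j$ give (3). ∎

**THEOREM 1.** *Assume (F) and (S), and put $\Gamma=4\log(2S)/\log(1/\lambda)$. For every integer $J>j_0$, every path and every $n$,*

$$\#\{t<n:\ g(x_t)\le\lambda^{2^J}\}\le 2^J+\frac{\Gamma n}{J-j_0}.\tag{4}$$

*Hence the problem is almost transient for almost every $u$.*

*Proof.* Let $y_0,\dots,y_{n-1}$ be the letters of the path, where $y_t$ leads from $x_t$ to $x_{t+1}$. Extend this sequence periodically to all integers. Let $\mu_j$ be the distribution of the block $(y_{t-m_j},\dots,y_{t-1})$ when $t$ is uniform on $\{0,\dots,n-1\}$. Define the code length per letter

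$$h_j=-\frac1{m_j}\sum_w\mu_j(w)\log\phi_j(w).$$

Then $h_0=\log S$ and $h_j\ge0$.

By periodicity, each half of a block distributed as $\mu_j$ is distributed as $\mu_{j-1}$. Therefore

$$-\frac1{m_j}\sum_w\mu_j(w)\log\nu_j(w)=h_{j-1}.$$

By (2) we always have $\phi_j\ge\nu_j/2$, so $h_j\le h_{j-1}+2^{-j}\log2$. For $j>j_0$ we also have $\phi_j\ge\lambda^{-m_j/4}\nu_j/2$ on $B_j$, and so

$$h_j\le h_{j-1}+2^{-j}\log2-\tfrac14\log(1/\lambda)\,\mu_j(B_j).$$

Summing these inequalities and using $h_J\ge0$ gives

$$\sum_{j=j_0+1}^J\mu_j(B_j)\le\Gamma.\tag{5}$$

Now suppose $2^J\le t<n$ and $g(x_t)\le\lambda^{2^J}$. For each $1\le j\le J$, the block of length $m_j$ preceding $t$ is part of the actual path, and its end state $x_t$ has gap at most $\lambda^{m_j}$. The block therefore lies in $B_j$. Each such $t$ contributes $(J-j_0)/n$ to the left side of (5). Adding the $2^J$ initial times proves (4).

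Given $\gamma>0$, choose $J$ with $\Gamma/(J-j_0)\le\gamma$ to obtain almost transience. ∎

The tail bound (3) is structural. Thus, outside a set of prices of any prescribed positive probability, (4) holds with constants independent of $N$.

## 3. POLICY ITERATION

Write $C(\cdot|\delta)$ for the cost of the stationary policy $\delta$. We use a definition that covers both exact and approximate evaluation.

**DEFINITION.** *A "policy iteration with tolerances $\xi_k\ge0$" starts from a bounded $f_0$ with $Uf_0\le f_0\le V$. For $k\ge1$ it selects a control function $\delta_k$ attaining the minimum in $Uf_{k-1}$, and then a bounded function $f_k$ with*

$$Uf_k\le f_k\le C(\cdot|\delta_k)+\xi_k.\tag{6}$$

The Howard–Blackwell method takes $f_k=C(\cdot|\delta_k)$ and $\xi_k=0$. Sondik's method takes the concave hull $f_k(\pi)=\min_j\pi\alpha_j$ of a finite approximation to $\delta_k$. With constant prices absorbed into the cost vectors, its vectors satisfy

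$$\alpha_j=q^{a_j}+\beta\sum_\theta P^{a_j}R^{a_j}_\theta\alpha_{\hat\nu(j,\theta)}.$$

Hence $\pi\alpha_j\ge Uf_k(\pi)$ for every $j$, which is the first inequality in (6). In the setting of [20], Theorem 3 of that paper bounds the error of an approximation of degree $m$ by $V\beta^m/(1-\beta^m)$. A degree of order $k\log k$ therefore gives $\xi_k\le k^{-k}$.

Put $e_k=f_k-C^*$. Monotonicity and $Uf_k\le f_k$ give

$$C^*\le C(\cdot|\delta_{k+1})\le Uf_k\le f_k,\qquad \|e_{k+1}\|\le\beta\|e_k\|+\xi_{k+1}.\tag{7}$$

In particular, a bound on $e_k$ also bounds the loss of $\delta_{k+1}$.

The next lemma shows that an error survives $p$ improvements only along a path containing $p$ near ties.

**LEMMA 5.** *Suppose $\|e_i\|\le r$ for $k\le i<k+p$. Suppose also that a path can have $p$ times $t<n$ with $g(x_t)\le r$ only if $n\ge n_0$. Then*

$$\|e_{k+p}\|\le(2H)^p\Big(\beta^{n_0/2}\|e_k\|+\max_{k<i\le k+p}\xi_i\Big).$$

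*Proof.* Let $\chi$ denote multiplication by the indicator of $\{g\le r\}$, and let $\mathcal P_*$ be the transition operator of an optimal stationary policy. Fix $k<i\le k+p$.

The alternative $\delta_i(x)$ minimizes $d(x,a)+\beta\mathcal P_ae_{i-1}(x)$. Comparing it with an optimal alternative and using $e_{i-1}\ge0$ gives

$$d(x,\delta_i(x))\le\beta\mathcal P_*e_{i-1}(x)\le r.$$

If the left side is positive, it is at least $g(x)$. Hence $d(\cdot,\delta_i)\le\chi\beta\mathcal P_*e_{i-1}$. By (1) and (6),

$$e_i\le\xi_i+\mathcal G_ie_{i-1},\qquad \mathcal G_i=\sum_{t\ge0}(\beta\mathcal P_{\delta_i})^t\chi\beta\mathcal P_*.$$

The operators $\mathcal G_i$ are positive and have norm at most $H$. When the inequality is iterated $p$ times, the tolerances contribute at most $pH^p\max\xi_i\le(2H)^p\max\xi_i$.

It remains to bound $\mathcal G_{k+p}\cdots\mathcal G_{k+1}\mathbf 1$. Its expansion has one term for each choice of positive integers $n_1,\dots,n_p$. With $n=n_1+\dots+n_p$, that term is $\beta^n$ times the probability, under a certain nonstationary policy, that $g(x_t)\le r$ at the times

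$$n_1-1,\quad n_1+n_2-1,\quad\dots,\quad n-1.$$

This probability is zero unless $n\ge n_0$. The sum is therefore at most

$$\beta^{n_0/2}\Big(\sum_{m\ge1}\beta^{m/2}\Big)^p\le\beta^{n_0/2}(2H)^p.\qquad∎$$

**THEOREM 2.** *Assume (F) and (S). There is a structural $c>0$ such that, for almost every $u$, every policy iteration with $\xi_k\le k^{-k}$ satisfies*

$$\|f_k-C^*\|\le k^{-ck}\qquad(k\ge k_0).$$

*Here $k_0$ depends only on $j_0$ and structural constants. Accuracy $\varepsilon$ is thus reached in $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations.*

*Proof.* By (7), $\|e_k\|\le K_3\beta^k$, where $K_3=V+\sum_{i\ge1}(i\beta)^{-i}$. Take $J=\lfloor\frac12\log_2k\rfloor$ and $r=\lambda^{2^J}$. For large $k$ we have $J>j_0$ and $r\ge\lambda^{\sqrt k}\ge K_3\beta^k$.

By Theorem 1, a path with at least $k$ gaps of size at most $r$ before time $n$ must have

$$n\ge\frac{(k-\sqrt k)(J-j_0)}{\Gamma}\ge\frac{k\log k}{2\Gamma}$$

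when $k$ is large. Lemma 5, with $p=k$ and $p=k+1$, bounds both $\|e_{2k}\|$ and $\|e_{2k+1}\|$ by

$$(2H)^{k+1}\Big(K_3\,k^{-k\log(1/\beta)/(4\Gamma)}+k^{-k}\Big).$$

The theorem follows with $c=\frac13\min\{1,\log(1/\beta)/(4\Gamma)\}$. ∎

### The Two-State Process

With two states the ties are typically isolated points, and the convergence is much faster.

**THEOREM 3.** *Assume (F), (S) and $N=2$, and put $\kappa=\log(1/\beta)/(4\log S)$. For almost every $u$ there are constants $p$ and $K_4$ such that every policy iteration with zero tolerances satisfies*

$$\|e_{k+p}\|\le K_4\|e_k\|^{1+\kappa}$$

*for all large $k$. Accuracy $\varepsilon$ is thus reached in $O(\log\log(1/\varepsilon))$ iterations.*

*Proof.* Constants in this proof may depend on the process and on $u$.

We first locate the near ties. Fix $\ell$ and a pair $a,b$ labeled as in (S), and hold all prices but $v=u^a_\ell$ fixed. Let $F(\pi,v)=Q(x,a)-Q(x,b)$, and let $W(\pi)$ minimize $|F(\pi,\cdot)|$ on $[0,1]$. By (S),

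$$|F(\pi,v)|\ge s|v-W(\pi)|.$$

If $W(\pi)<W(\pi')$, then $F(\pi,W(\pi))\ge0\ge F(\pi',W(\pi'))$. Together with (S) and Lemma 3(i), this gives $s(W(\pi')-W(\pi))\le V\|\pi-\pi'\|$. Thus $W$ is a Lipschitz function on an interval.

Such a function maps the set where its derivative is zero or undefined to a null set. For almost every $v$, therefore, $W$ has a nonzero derivative at each point of $W^{-1}(v)$. By compactness this set is finite, and for some integer $m$,

$$|F(\pi,v)|\ge m^{-1}\min\{1,\operatorname{dist}(\pi,W^{-1}(v))\}\quad\text{for all }\pi.$$

The price vectors for which such an inequality holds with some set of at most $m$ points form a closed set, so Fubini's theorem applies. We now take the union over market states and pairs. For almost every $u$ there is a finite set $Z$ of states such that, for small $r$, every state with gap at most $r$ lies within $O(r)$ of a member of $Z$ with the same market state.

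Next we bound return times. By (F), for every possible nonempty word $w$ the map $T_w$ has a unique fixed point $\pi_w$, and

$$\|\pi-\pi_w\|\le\sum_{i\ge0}\|T_w^i\pi-T_w^{i+1}\pi\|\le\frac{\Lambda}{1-\lambda}\|\pi-T_w\pi\|.\tag{8}$$

Let $x_w$ consist of $\pi_w$ and the last market state of $w$. It does not depend on $u$. By Lemma 3(ii), $\mathbf P(g(x_w)=0)=0$ and

$$\sum_w\mathbf P\big(g(x_w)\le S^{-2|w|}\big)<\infty.$$

By the Borel–Cantelli lemma, for almost every $u$ there is $c_1>0$ with $g(x_w)\ge c_1S^{-2|w|}$ for all $w$.

Let $p=|Z|+1$, and suppose a path has $p$ gaps of size at most $r$ before time $n$. Two of the corresponding states lie within $O(r)$ of the same member of $Z$. If $w$ is the word between them, (8) and Lemma 3(i) give $g(x_w)=O(r)$. Consequently

$$n\ge|w|\ge\frac{\log(1/r)}{2\log S}-O(1).$$

By (7) the errors decrease to zero. If $e_k=0$ there is nothing to prove. Otherwise Lemma 5 with $r=\|e_k\|$ gives the result. ∎

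## 4. THE COMPUTATION OF THE OPTIMAL COST

A single policy improvement can be expensive when $N$ is large, so we next bound the total work. Where the optimal alternative is known, the problem is one of simulation. A recursive comparison is needed only at near ties, and Theorem 1 limits the depth of that recursion.

We count arithmetic operations and comparisons on real numbers, and draws from a uniform distribution. Let $0<\varepsilon\le e^{-3}$, and set

$$\omega=\log(1/\varepsilon),\qquad h=\lceil\sqrt\omega\,\rceil,\qquad\eta=1/\log\omega.$$

Let $n$ be the least integer with $V\beta^n\le\varepsilon/2$.

### Elimination of Alternatives

We begin with a test in the manner of MacQueen [14]. Let $Q_h(x,a)$ be the least expected cost over $h$ periods when $a$ is used first. Enumeration computes these numbers at a given $x$ in $O(N^2S^h)$ operations, and $0\le Q-Q_h\le V\beta^h$. Retain the alternatives

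$$\mathcal A(x)=\{a:\ Q_h(x,a)\le\min_bQ_h(x,b)+V\beta^h\}.\tag{9}$$

Every optimal alternative is retained, and every retained alternative has $d(x,a)\le2V\beta^h$. Call $x$ *undecided* if $|\mathcal A(x)|\ge2$. An undecided state has $g(x)\le2V\beta^h$.

Define $v_n=0$ and

$$v_t(x)=\min_{a\in\mathcal A(x)}[q(x,a)+\beta\mathcal P_av_{t+1}(x)].$$

Since $C^*$ is a fixed point of this recursion, $\|C^*-v_0\|\le V\beta^n\le\varepsilon/2$.

A *run* from $(x,t,a)$ simulates the process from state $x$ at time $t$. It uses $a$ first and the sole retained alternative thereafter. It stops at the first time $t'>t$ at which the state $x'$ is undecided or $t'=n$. If $Y$ is the cost of the run, discounted to time $t$, then

$$v_t(x)=\min_{a\in\mathcal A(x)}\mathbf E\big[Y+\beta^{t'-t}v_{t'}(x')\big].\tag{10}$$

### The Estimator

We apply the multilevel method of Giles [7] to (10). Its recursive use follows [2, 21]. Let $i_0$ be the least integer with $4^{i_0}\ge10A$, and put $B=(1-2^{-\eta/2})^{-1}$. The procedure $\mathrm{EST}(x,t,i)$ is as follows.

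*Step 1.* If $i=0$ or $t=n$, return zero. Otherwise put $I=i+i_0$.

*Step 2.* For each $a\in\mathcal A(x)$ and each $j=0,\dots,I$, generate

$$n_j=\big\lceil B\,2^{(2+\eta/2)(I-j)}\big\rceil$$

independent runs from $(x,t,a)$. For $j=0$, score a run by $Y$. For $j\ge1$, score it by

$$\beta^{t'-t}\big[\mathrm{EST}(x',t',j)-\mathrm{EST}(x',t',j-1)\big],$$

using fresh random numbers in every call.

*Step 3.* For each $a$, add the $I+1$ average scores. Return the least of these sums.

The procedure terminates because $t$ increases with each nested call.

**LEMMA 6.** *The root-mean-square error of $\mathrm{EST}(x,t,i)$ as an estimate of $v_t(x)$ is at most $V2^{-i}$. If no continuation meets more than $D$ undecided states strictly between times $t$ and $n$, the call generates at most $G^{D+1}2^{(2+\eta)i}$ runs, where $G=6AB^28^{i_0}$.*

*Proof.* We prove the error bound by backward induction on $t$, for all $i$ at once. It is clear when $t=n$ or $i=0$.

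Fix $a$. The expected scores telescope to $\mathbf E[Y+\beta^{t'-t}\mathrm{EST}(x',t',I)]$, so the bias relative to the expectation in (10) is at most $V2^{-I}$. A score of level $j$ has root-mean-square size at most $3V2^{-j}$. The variance of the sum is therefore at most

$$\sum_{j=0}^I\frac{9V^24^{-j}}{n_j}\le\frac{9V^24^{-I}}B\sum_{m\ge0}2^{-\eta m/2}=9V^24^{-I}.$$

The squared error of a minimum is at most the sum of the squared errors of its terms. The mean squared error is thus at most $10AV^24^{-I}\le V^24^{-i}$.

We prove the count by induction on $D$. A score of level $j$ needs at most $3G^D2^{(2+\eta)j}$ runs, including those in its two nested calls. For $D=0$ this holds because the nested calls return at once. Since $n_j\le2B\,2^{(2+\eta/2)(I-j)}$, the total is at most

$$6ABG^D\,2^{(2+\eta)I}\sum_{m\ge0}2^{-\eta m/2}\le G^{D+1}2^{(2+\eta)i},$$

where the last step uses $\eta\le1$. ∎

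**THEOREM 4.** *Let $i$ be the least integer with $V2^{-i}\le\varepsilon/2$. For every $u$ and $x$, $\mathrm{EST}(x,0,i)$ estimates $C^*(x)$ with root-mean-square error at most $\varepsilon$. Under (F) and (S), for almost every $u$, every $x$ and every $\varepsilon\le\varepsilon_0$, it uses at most*

$$N^2\varepsilon^{-2}\exp\Big(K_5\,\frac{\omega\log\log\omega}{\log\omega}\Big)=N^2\varepsilon^{-2-o(1)}$$

*operations. The constant $K_5$ is structural, and $\varepsilon_0>0$ depends only on $j_0$ and structural constants.*

*Proof.* The error bound follows from Lemma 6 and $\|C^*-v_0\|\le\varepsilon/2$.

Let $J$ be the largest integer with $\lambda^{2^J}\ge2V\beta^h$. For small $\varepsilon$, the number $2^J$ is of order $\sqrt\omega$ and $J>2j_0$. Since $n=O(\omega)$, Theorem 1 allows us to take

$$D\le2^J+2\Gamma n/J=O(\omega/\log\omega).$$

Also $B=O(\log\omega)$, so $\log G=O(\log\log\omega)$, and $\eta i=O(\omega/\log\omega)$. By Lemma 6, the number of runs is at most

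$$\varepsilon^{-2}\exp\big(O(\omega\log\log\omega/\log\omega)\big).$$

A run, together with its tests (9), takes $O(nN^2S^h)=N^2\exp(O(\sqrt\omega))$ operations. Multiplying the two bounds completes the proof. ∎

## 5. THE CONTROL ALGORITHM

Choosing alternatives well requires less accuracy than computing their costs, because a wrong choice is made only where it matters little. This is the action-gap effect studied by Farahmand [6]. The bound that it needs on the distribution of gaps follows from almost transience.

**LEMMA 7.** *Fix $x_0$. For almost every $u$ there are $r_0>0$ and $K_6<\infty$ such that every policy, possibly randomized, that uses only alternatives with $d(x,a)\le r_0$ satisfies*

$$\sum_{t\ge0}\beta^t\,\mathbf P\big(g(x_t)\le2^{-i}\big)\le K_6\,i^22^{-i}\qquad(i\ge1).$$

*Here the probability is over the controlled process, with $u$ fixed.*

*Proof.* Let $u^0$ be a price vector for which the problem is almost transient. Choose $\gamma>0$ with $\beta A^\gamma<1$, and let $r,b$ be the corresponding constants. Let $\mathcal T$ be the set of words generated from $x_0$ using only alternatives with $d(x,a)\le r$ under $u^0$. Write $\Pr(w)$ for the product of the output and market probabilities along $w$, and $x(w)$ for the state reached.

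Consider the policy that chooses uniformly among these alternatives. It has a choice only at states whose gap under $u^0$ is at most $r$. It therefore generates each $w\in\mathcal T$ of length $t$ with probability at least $A^{-b-\gamma t}\Pr(w)$. Hence

$$\sum_{w\in\mathcal T}\beta^{|w|}\Pr(w)\le\sum_{t\ge0}\beta^tA^{b+\gamma t}<\infty.$$

Let $\mathcal N$ be the set of price vectors with $\|u-u^0\|_\infty<r/(4H)$, and put $r_0=r/2$. By Lemma 3(i), for $u\in\mathcal N$ every policy in the statement generates only words in $\mathcal T$. The sum in the statement is then at most

$$\psi_i(u)=\sum_{w\in\mathcal T}\beta^{|w|}\Pr(w)\,\mathbf 1\{g(x(w))\le2^{-i}\}.$$

The set $\mathcal T$ does not depend on $u$, so Lemma 3(ii) gives $\int\psi_i\,du=O(2^{-i})$. Thus $\sum_i2^ii^{-2}\psi_i(u)$ is integrable, and is finite for almost every $u\in\mathcal N$. Countably many such neighborhoods cover the almost transient price vectors, which have full measure by Theorem 1. ∎

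Let $I$ be the least positive integer with $I^34^{-I}\le\varepsilon$. In each period the controller proceeds as follows.

*Step 1.* At the current state $x$, form $\mathcal A(x)$ by (9) with $h=\lceil\sqrt I\,\rceil$. Put $i=1$.

*Step 2.* For each $a\in\mathcal A(x)$, estimate $Q(x,a)$ to within $2^{-i}$.

*Step 3.* If the lowest estimate is more than $2^{1-i}$ below all the others, or if $i=I$, use an alternative with the lowest estimate. Otherwise increase $i$ and return to Step 2.

To carry out Step 2, apply Theorem 4 at the successors of $x$ with root-mean-square error at most $2^{-i-1}$. The resulting estimate of $Q(x,a)$ errs by more than $2^{-i}$ with probability at most $1/4$. Take the median of $O(I)$ independent repetitions, enough that the probability of any inaccurate estimate during the period is at most $8^{-I}$.

**THEOREM 5.** *Assume (F) and (S), and fix the process and $x_0$. For almost every $u$ and all sufficiently small $\varepsilon$, this controller has expected cost at most $C^*(x_0)+\varepsilon$. If $O_t$ is its number of operations in period $t$, then as $\varepsilon\to0$,*

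$$(1-\beta)\sum_{t\ge0}\beta^t\,\mathbf E\,O_t\le\varepsilon^{-1/2-o(1)},\qquad \sup_tO_t\le\varepsilon^{-1-o(1)}.$$

*Proof.* For large $I$, every retained alternative has $d(x,a)\le r_0$. Lemma 7 therefore applies whether or not the estimates are accurate.

Consider a period in which they are accurate. The chosen alternative has $d(x,a)\le2^{1-I}$, and it is optimal unless $g(x)\le2^{1-I}$. By (1) and Lemma 7, the total expected loss is at most

$$2^{1-I}\cdot K_6I^22^{1-I}+HV8^{-I}=O(I^24^{-I}).$$

This is at most $\varepsilon$ for large $I$.

By Theorem 4, stage $i$ takes at most $4^i2^{o(I)}$ operations, uniformly for $i\le I$. Step 1 takes $2^{o(I)}$ operations. Since $2^I=\varepsilon^{-1/2-o(1)}$, this proves the bound on $\sup_tO_t$.

With accurate estimates, a stage $i\ge4$ is reached only if $g(x)\le2^{3-i}$. By Lemma 7, the discounted expected number of periods that reach stage $i$ is $O(I^22^{-i})+H8^{-I}$. The same bound is trivial for $i\le3$. The discounted expected work is therefore at most

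$$2^{o(I)}\sum_{i\le I}4^i\big(I^22^{-i}+8^{-I}\big)=2^{I+o(I)}.\qquad∎$$

### Discussion

A bound like that of Theorem 4 should not be expected for all prices. To see this, we adapt the usual reduction for unobservable processes [17]. Take a 3-SAT formula with $n$ variables and $m$ clauses, and let the two alternatives assign the variables in order. The hidden state records a uniformly chosen clause, the number of variables assigned, and whether the clause is yet satisfied. There is one output. A unit cost is charged once, at time $n$, if the clause is unsatisfied. In each period the process also enters a free absorbing state with probability $1-\lambda$.

Assumption (F) holds with $\Lambda=1$, and a long seasonal cycle gives (S). At zero prices the optimal cost is $(\beta\lambda)^n$ times the least fraction of unsatisfied clauses, so accuracy $(\beta\lambda)^n/(4m)$ decides satisfiability. Suppose an algorithm ran in time $\operatorname{poly}(N)\varepsilon^{-c}$ on all these problems, with $c$ independent of $\beta$ and $\lambda$. Taking $\beta\lambda$ near one would solve 3-SAT in time $2^{\gamma n}$ for every $\gamma>0$, contrary to the randomized exponential time hypothesis. By contrast, (3) and Theorem 4 give exponent $2+o(1)$ uniformly in $N$, outside an arbitrarily small fraction of prices.

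The results have two main limitations. First, the frequency bound (4) decreases only like $1/\log\log(1/r)$ in the gap size $r$. Our bounds therefore concern limiting rates and do not establish practical running times. Second, we have not proved that the conclusions hold for almost every process when prices are constant and $\beta\ge1/2$. A price then affects later periods strongly enough to cancel its immediate effect, and our proof requires (S) to be checked separately, as in Lemma 2(ii).

## 6. EXAMPLE

We close with a two-state decoding problem of the kind studied by Drake [5]. Alternative $a$ declares that the core state is $a$, at unit cost if it is wrong. Let $L=1$, let $\beta$ be arbitrary, and take

$$P^1=P^2=\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix},\qquad R^1=R^2=\begin{bmatrix}0.6&0.4\\0.4&0.6\end{bmatrix},\qquad q^1=\begin{bmatrix}0\\1\end{bmatrix},\qquad q^2=\begin{bmatrix}1\\0\end{bmatrix}.$$

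Lemmas 1 and 2(ii) give (F) and (S). Because the dynamics are the same for both alternatives, $g(\pi)=|1-2\pi_1+u^1-u^2|$. The optimal control changes at

$$\pi_1^*=(1+u^1-u^2)/2.$$

The two outputs send $\pi_1$ to

$$\frac{3+24\pi_1}{21+8\pi_1}\qquad\text{and}\qquad\frac{2+16\pi_1}{29-8\pi_1}.$$

These maps are increasing, and their images of $[0.3,0.7]$ contain $[0.44,0.74]$ and $[0.26,0.56]$ respectively. Every point of $[0.3,0.7]$ thus has a predecessor in the same interval, and so can occur after any number of periods. The optimal policy is therefore not finitely transient when $|u^1-u^2|\le0.4$, a set that occupies 64 percent of the price square. By Theorem 1 the problem is nevertheless almost transient at almost every point of the square.

Some exceptional prices are unavoidable. The first map fixes $(3+\sqrt{105})/16\approx0.828$. If the prices put $\pi_1^*$ at this point, the path that starts there and always observes output 1 has a tie in every period.

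## REFERENCES

1. N. Akbarzadeh and A. Mahajan, "Conditions for Indexability of Restless Bandits and an $O(K^3)$ Algorithm to Compute Whittle Index," *Adv. Appl. Prob.* **54**, 1164–1192 (2022).
2. C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, "Nonlinear Monte Carlo Methods with Polynomial Runtime for Bellman Equations of Discrete Time High-Dimensional Stochastic Optimal Control Problems," *Appl. Math. Optim.* **91**, 26 (2025).
3. O. Cappé, E. Moulines and T. Rydén, *Inference in Hidden Markov Models*, Springer, New York, 2005.
4. "The Cost of Solving a Discounted Bellman Equation at One State," arXiv:2612.24076 (2026).
5. A. W. Drake, Observation of a Markov Process through a Noisy Channel. Sc.D. thesis, Massachusetts Institute of Technology, 1962.
6. A.-M. Farahmand, "Action-Gap Phenomenon in Reinforcement Learning," *Advances in Neural Information Processing Systems* **24** (2011).
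7. M. B. Giles, "Multilevel Monte Carlo Path Simulation," *Opns. Res.* **56**, 607–617 (2008).
8. J.-B. Grill, M. Valko and R. Munos, "Blazing the Trails before Beating the Path: Sample-Efficient Monte-Carlo Planning," *Advances in Neural Information Processing Systems* **29** (2016).
9. E. A. Hansen, "Solving POMDPs by Searching in Policy Space," *Proc. 14th Conference on Uncertainty in Artificial Intelligence*, 211–219 (1998).
10. A. D. Kara and S. Yüksel, "Near Optimality of Finite Memory Feedback Policies in Partially Observed Markov Decision Processes," *J. Machine Learning Res.* **23**, 1–46 (2022).
11. M. Kearns, Y. Mansour and A. Y. Ng, "A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes," *Machine Learning* **49**, 193–208 (2002).
12. B. Loff and M. Skomra, "Smoothed Analysis of Deterministic Discounted and Mean-Payoff Games," arXiv:2402.03975 (2024).
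13. W. S. Lovejoy, "Computationally Feasible Bounds for Partially Observed Markov Decision Processes," *Opns. Res.* **39**, 162–175 (1991).
14. J. MacQueen, "A Test for Suboptimal Actions in Markovian Decision Problems," *Opns. Res.* **15**, 559–561 (1967).
15. O. Madani, S. Hanks and A. Condon, "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems," *Artificial Intelligence* **147**, 5–34 (2003).
16. A. Nogueira, B. Pires and R. A. Rosales, "Asymptotically Periodic Piecewise Contractions of the Interval," *Nonlinearity* **27**, 1603–1610 (2014).
17. C. H. Papadimitriou and J. N. Tsitsiklis, "The Complexity of Markov Decision Processes," *Math. Opns. Res.* **12**, 441–450 (1987).
18. M. L. Puterman and S. L. Brumelle, "On the Convergence of Policy Iteration in Stationary Dynamic Programming," *Math. Opns. Res.* **4**, 60–69 (1979).
19. M. S. Santos and J. Rust, "Convergence Properties of Policy Iteration," *SIAM J. Control Optim.* **42**, 2094–2115 (2004).
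20. E. J. Sondik, "The Optimal Control of Partially Observable Markov Processes over the Infinite Horizon: Discounted Costs," *Opns. Res.* **26**, 282–304 (1978).
21. Y. Syed and G. Wang, "Optimal Randomized Multilevel Monte Carlo for Repeatedly Nested Expectations," *Proc. 40th International Conference on Machine Learning*, PMLR **202** (2023).
22. T. Tao, "The Logarithmically Averaged Chowla and Elliott Conjectures for Two-Point Correlations," *Forum Math. Pi* **4**, e8 (2016).
23. "When Does Noise Make Optimal Planning Easier?" arXiv:2612.32437 (2026).
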